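\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\IP}{\operatorname{IP}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\Vol}{\operatorname{Vol}}

\begin{document}
\title{Proximity with Rational Right Hand Sides: A Bound That Is Tight for Every Matrix up to $\mathrm{polylog}(m\Delta)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $A$ be an integral $m\times n$ matrix of rank $n$ with largest absolute $n\times n$ minor $\Delta$, and fix a norm. Let $\pi$ be the worst-case distance, over all rational $b$ and $c$, from an optimal vertex of $\max\{c^\top x: Ax\le b\}$ to the nearest optimal integral solution. The 1986 argument of Cook, Gerards, Schrijver, and Tardos gives $\pi\le n\gamma$, where $\gamma$ is the largest norm of a circuit of $A$. We prove
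\[
\max\{\gamma,H\}\le\pi\le O\big(\log^4(2m\Delta)\big)\cdot\max\{\gamma,H\},
\]
where $H$ is a Hoffman constant that depends only on the inverses of the bases of $A$. A factor nearly linear in $\log(m\Delta)$ is unavoidable. As a consequence, integer programs in standard form, with integral data and no upper bounds, have $\ell_1$-proximity $O(V\log^7(2V))$ in every dimension. Here $V$ is the normalized volume of the convex hull of the columns and the origin.
\end{abstract}

\section{Introduction.}

Let $A\in\Z^{m\times n}$ have rank $n$. For $b\in\Q^m$ and $c\in\Q^n$ write
\begin{align*}
\LP(A,b,c)&:=\max\{c^\top x:\ Ax\le b,\ x\in\R^n\},\\
\IP(A,b,c)&:=\max\{c^\top x:\ Ax\le b,\ x\in\Z^n\}.
\end{align*}
Fix a norm $\|\cdot\|$ on $\R^n$. The \emph{proximity} of $A$ is
\[
\pi(A):=\sup_{b,c,x^*}\ \min_{z^*}\ \|x^*-z^*\|.
\]
Here $x^*$ is an optimal vertex of $\LP(A,b,c)$, the program $\IP(A,b,c)$ is feasible, and $z^*$ ranges over its optimal solutions. This number says how far from a fractional optimum an algorithm has to search; see~\cite{EW}.

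Let $\Delta_k(A)$ be the largest absolute $k\times k$ minor of $A$. A \emph{circuit} of $A$ is a primitive nonzero vector $r\in\Z^n$ orthogonal to $n-1$ linearly independent rows. Let $\gamma(A)$ be the largest norm of a circuit. The classical proof of Cook, Gerards, Schrijver, and Tardos yields the following.

\begin{theorem}[\cite{CGST}]\label{thm:cook}
For every norm, $\pi(A)\le n\cdot\gamma(A)$. For the $\ell_\infty$-norm, this is at most $n\cdot\Delta_{n-1}(A)$.
\end{theorem}

An example of Lov\'asz~\cite[Section 17.2]{Sch} shows that the factor $n$ is needed for some matrices. For integral $b$, Celaya, Kuhlmann, Paat, and Weismantel lowered the factor in the $\ell_\infty$-bound to $n/2$~\cite{CKPW1} and then to $(4n+2)/9$~\cite{CKPW2}. They removed it for strictly $\Delta$-modular matrices. Kuhlmann and Xu~\cite{KX} found the sharp $\ell_\infty$-bound for standard form programs with at most two equations.

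These results concern the worst matrix in a class. We ask about the matrix at hand: \emph{given $A$, how large is $\pi(A)$?} There are two simple reasons for $\pi(A)$ to be large. One is a long circuit. The other, which underlies Lov\'asz's example, is a basis whose vertex moves far when $b$ is rounded down. We measure it by
\[
H(A):=\max\big\{\|A_I^{-1}u\|:\ A_I\text{ an invertible }n\times n\text{ submatrix},\ u\in[0,1]^n\big\},
\]
a version of Hoffman's constant~\cite{Hof}. Our main result says that, up to logarithmic factors, there is no third reason. Throughout, $\log$ has base $2$, and $C$ denotes absolute constants that may differ from line to line.

\begin{theorem}\label{thm:main}
Let $\ell:=\log(2m\Delta_n(A))$. For every norm,
\[
\max\{\gamma(A),H(A)\}\ \le\ \pi(A)\ \le\ C\ell^4\cdot\max\{\gamma(A),H(A)\}.
\]
\end{theorem}

Thus, if $m$ and $\Delta_n(A)$ are polynomial in $n$, then $\pi(A)$ is determined up to $O(\log^4 n)$, whereas Theorem~\ref{thm:cook} leaves a gap of $n$. Since $H(A)\le n\gamma(A)$, our upper bound never exceeds that of Theorem~\ref{thm:cook} by more than the factor $C\ell^4$. It gives no improvement when $\ell^4\ge n$. The factor $\ell^4$ cannot be replaced by $o(\ell/\log\ell)$; see Section~\ref{sec:lower}.

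The lower bound is attained, up to a factor $2$, by half-integral right hand sides. For integral $b$ only the upper bound applies. In particular, we do not settle the question from~\cite{CKPW1,KX} whether $\ell_\infty$-proximity for integral $b$ is bounded in terms of the minors alone.

Like the proofs in~\cite{CKPW1,CKPW2}, ours walks through a lattice-free spindle. Their walk takes $\Theta(n)$ steps, each of which removes at most three dimensions. Ours takes at most $\log\Delta_n(A)$ steps, each of which halves the largest minor. Sections~\ref{sec:round} and~\ref{sec:flat} show that a spindle contains a further integer point unless such a step is available. Section~\ref{sec:spindle} bounds the cost of a step.

We then apply the method to programs in standard form,
\begin{equation}\label{eq:std}
\max\{c^\top x:\ Wx=b,\ x\ge0,\ x\text{ integral}\},
\end{equation}
where $W$ is an integral matrix with $d$ rows and rank $d$, and $b$ is integral. The $\ell_1$-bounds of Eisenbrand and Weismantel~\cite{EW} and of Lee, Paat, Stallknecht, and Xu~\cite{LPSX} grow with $d$. Aliev, Averkov, Jones, and Oertel~\cite{AAJO} prove the $\ell_2$-bound $\sqrt{\det(WW^\top)}-1$. Let $V$ be $d!$ times the volume of the convex hull of the origin and the columns of $W$. The argument of Theorem~\ref{thm:cook}, used as in~\cite[Lemma 4.6]{Stu}, gives $O(V^2)$. We obtain a nearly linear bound.

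\begin{theorem}\label{thm:vol}
Let $x^*$ be an optimal vertex of the linear relaxation of~\eqref{eq:std}. If~\eqref{eq:std} is feasible, then it has an optimal solution $z^*$ with
\[
\|x^*-z^*\|_1\le C\,V\log^7(2V).
\]
For every $V\ge3$ there is an instance in which this distance equals $V-\frac12$.
\end{theorem}

\subsection{Preliminaries and notation.}

We write $a_i^\top$ for the rows of $A$ and $A_I$ for the rows indexed by $I\subseteq[m]$. We abbreviate $\Delta:=\Delta_n(A)$, $\gamma:=\gamma(A)$, and $H:=H(A)$, and we set
\[
\cB:=\{x\in\R^n:\ \|Ax\|_\infty\le1\}.
\]
Following~\cite{CKPW1}, the \emph{spindle} $\cS(g)$ of $g\in\R^n$ is the set of all $x$ such that each $a_i^\top x$ lies between $0$ and $a_i^\top g$.

Let $U\subseteq\R^n$ be a rational subspace. In a basis of $U\cap\Z^n$, the restriction of $A$ to $U$ is an integral matrix of full column rank. Let $\Delta(U)\ge1$ be its largest absolute maximal minor, with $\Delta(\{0\}):=1$. The next lemma adapts the dimension reduction in~\cite{CKPW1}.

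\begin{lemma}\label{lem:slice}
Let $\theta=A^\top u$ with $u\in\R^m$. If $\theta$ is integer valued and not identically zero on $U\cap\Z^n$, then $\Delta(U\cap\theta^\perp)\le\|u\|_1\,\Delta(U)$. In particular, $\Delta(U\cap\ker A_T)\le\Delta(U)$ for all $T\subseteq[m]$.
\end{lemma}

\begin{proof}
Extend a lattice basis of $U\cap\theta^\perp$ to one of $U$. Consider the determinant on $U$ of $\theta$ together with rows attaining $\Delta(U\cap\theta^\perp)$. By block triangularity it is a nonzero integer multiple of $\Delta(U\cap\theta^\perp)$. By linearity in $\theta$, its absolute value is at most $\|u\|_1\Delta(U)$. For the last claim, add the rows in $T$ one at a time.\qed
\end{proof}

We also need a standard sensitivity estimate.

\begin{lemma}\label{lem:hoffman}
Suppose $\alpha^\top x\le\|x\|$ for all $x$. Let $Ay\ge0$, $t\ge0$, and $\beta\in\R^m_{\ge0}$ with $\beta\ge Ay-t\one$. Then $\max\{\alpha^\top x:\ 0\le Ax\le\beta\}\ge\alpha^\top y-tH$.
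\end{lemma}

\begin{proof}
A basic optimal dual solution gives an invertible $A_I$ and $\alpha=\sum_{i\in I}p_ia_i$ such that the maximum equals $\sum_{i\in I}p_i^+\beta_i$. This is at least $\alpha^\top y-t\sum_ip_i^+$. Finally, $\sum_ip_i^+=\alpha^\top A_I^{-1}u\le H$ for some $u\in\{0,1\}^n$.\qed
\end{proof}

\section{Rounding on a unimodular set of rows.}\label{sec:round}

Suppose that setting the rows in $T$ to zero does not halve $\Delta$. We show that these rows can then be rounded exactly while all other rows move very little.

\begin{lemma}\label{lem:round}
There is $\rho=C\ell^{5/2}$ with the following property. Let $T\subseteq[m]$ satisfy $\Delta(\ker A_T)>\Delta/2$. For every $x\in\R^n$ there exists $x'\in\Z^n+\ker A_T$ with
\[
\lfloor A_Tx\rfloor\le A_Tx'\le\lceil A_Tx\rceil\qquad\text{and}\qquad\|A(x'-x)\|_\infty\le\rho.
\]
\end{lemma}

\begin{proof}
Let $J$ index $\dim\ker A_T$ rows attaining $\Delta(\ker A_T)$. The polytope
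\[
F_0:=\{y:\ A_Jy=A_Jx,\ \lfloor A_Tx\rfloor\le A_Ty\le\lceil A_Tx\rceil\}
\]
has $x$ in its relative interior. Let $\tilde a_1,\dots,\tilde a_{2m}$ be the vectors $\pm a_i$. Define $M>0$ by $M^2=32e(1+\ln n)(2+\log n)^2$, and set
\[
h_i(y):=\exp\big(\tilde a_i^\top(y-x)/M\big),\qquad\Phi(y):=\sum_{i=1}^{2m}h_i(y).
\]
The function $\Phi$ is strictly convex and takes its minimum $2m$ at $y^0:=x$.

\emph{A walk to a vertex.} Suppose $y^{t-1}$ lies in the relative interior of a face $F_{t-1}$ of positive dimension and minimizes $\Phi$ on $\aff F_{t-1}$. Let $y^t$ minimize $\Phi$ on the relative boundary of $F_{t-1}$. Let $F_t$ be a facet of $F_{t-1}$ containing $y^t$, defined by a row $j_t\in T$.

The segment from $y^{t-1}$ to any point of $\aff F_t$ meets the relative boundary of $F_{t-1}$, and $\Phi$ increases along it. Hence $y^t$ minimizes $\Phi$ on $\aff F_t$. If $y^t$ lay on a second facet, then $\nabla\Phi(y^t)$ would vanish on the directions of both facets, hence on those of $F_{t-1}$, and so $y^t=y^{t-1}$. Thus $y^t$ lies in the relative interior of $F_t$. After $q:=\dim F_0$ steps we reach a vertex $x':=y^q$.

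Let $I$ consist of $J$, the rows $j_1,\dots,j_q$, and a maximal independent set of rows in $T$ that are integral at $x$. Then $A_I$ is invertible and $\ker A_{I\setminus J}=\ker A_T$. Extending a lattice basis of $\ker A_T$ to one of $\Z^n$ shows that
\[
|\det A_I|=N\cdot\Delta(\ker A_T)>N\Delta/2,
\]
where $N$ is the index of $A_{I\setminus J}\Z^n$ in $\Z^{I\setminus J}$. So $N=1$. Since $A_{I\setminus J}x'$ is integral, $x'\in\Z^n+\ker A_T$. Moreover, all minors of $AA_I^{-1}$ are at most $2$ in absolute value, by Cramer's rule. It remains to bound $\Phi(x')$, and we may assume $q\ge1$.

\emph{The weights change slowly.} Write $h_i^t:=h_i(y^t)$ and $\Phi_t:=\Phi(y^t)$. For $s<t$ we have $\sum_ih_i^s\ln(h_i^t/h_i^s)=\nabla\Phi(y^s)^\top(y^t-y^s)=0$. With $\ln v\le2(\sqrt v-1)$ this gives
\begin{equation}\label{eq:pyth}
\sum_i\Big(\sqrt{h_i^t}-\sqrt{h_i^s}\Big)^2\le\Phi_t-\Phi_s.
\end{equation}
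Set $\bar h_i:=\max_th_i^t$ and $\bar\Phi:=\sum_i\bar h_i$. We use the dyadic argument of Rademacher and Menshov. Each interval $[0,t]$ splits into dyadic intervals of distinct lengths. Therefore
\[
\sqrt{\bar h_i}\le\sqrt{h_i^0}+\sum_{p=0}^{\lfloor\log q\rfloor}\bigg(\sum_{[s,t]}\Big(\sqrt{h_i^t}-\sqrt{h_i^s}\Big)^2\bigg)^{1/2},
\]
where the inner sum is over the dyadic intervals of length $2^p$ in $[0,q]$. Take Euclidean norms over $i$. By~\eqref{eq:pyth} each inner sum telescopes, so
\begin{equation}\label{eq:max}
\bar\Phi\le(2+\log n)^2\,\Phi_q.
\end{equation}

\emph{Few steps are expensive.} Let $\varepsilon_t:=\Phi_t-\Phi_{t-1}>0$. On the directions of $F_{t-1}$, the gradient $\nabla\Phi(y^t)$ agrees with $\lambda_ta_{j_t}$ for some $\lambda_t\in\R$. By convexity,
\[
\varepsilon_t\le\nabla\Phi(y^t)^\top(y^t-y^{t-1})\le|\lambda_t|.
\]
Let $v^t$ be the column of $A_I^{-1}$ belonging to row $j_t$. It is a direction of $F_{t-1}$. Define matrices $D$ and $E$ by $D_{s,i}:=h_i^s-h_i^{s-1}$ and $E_{i,t}:=\tilde a_i^\top v^t$. Then
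\[
(DE)_{s,t}=M\big(\nabla\Phi(y^s)-\nabla\Phi(y^{s-1})\big)^\top v^t.
\]
This is $0$ for $s<t$ and $M\lambda_t$ for $s=t$. The minors of $E$ are at most $2$ in absolute value, and $\sum_iD_{t,i}^2/\bar h_i\le4\varepsilon_t$ by~\eqref{eq:pyth}.

Let $R\subseteq[q]$ have size $k$. Let $Q$ range over the $k$-subsets of $[2m]$, and put $\bar h^Q:=\prod_{i\in Q}\bar h_i$. We use a weighted Cauchy--Binet estimate of the kind found in~\cite{JR}:
\begin{align*}
\prod_{t\in R}M\varepsilon_t\le2\sum_Q|\det D_{R,Q}|
&\le2\Big(\sum_Q\bar h^Q\Big)^{1/2}\Big(\sum_Q\frac{(\det D_{R,Q})^2}{\bar h^Q}\Big)^{1/2}\\
&\le2\Big(\frac{\bar\Phi^k}{k!}\Big)^{1/2}\prod_{t\in R}(4\varepsilon_t)^{1/2}.
\end{align*}
The last step uses Cauchy--Binet again, followed by Hadamard's inequality. Since $k!\ge(k/e)^k$, the $k$-th largest $\varepsilon_t$ is at most $16e\bar\Phi/(kM^2)$. Summing over $k$ and applying~\eqref{eq:max} gives $\Phi_q-2m\le\Phi_q/2$. Hence $\Phi_q\le4m$, and $\|A(x'-x)\|_\infty\le M\ln(4m)\le C\ell^{5/2}$.\qed
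\end{proof}

\section{Flat directions of wide bodies.}\label{sec:flat}

We next show that a lattice-free body that is wide in every row has an integral direction of width $O(\ell^2)$. We use two known results. The first combines the discrepancy bound of Jiang and Reis~\cite[Corollary 1.2]{JR} with the rounding theorem of Lov\'asz, Spencer, and Vesztergombi~\cite{LSV}.

\begin{lemma}[\cite{JR,LSV}]\label{lem:disc}
Let $R\in\R^{m\times n}$, $m\ge n$, have all its minors in $[-1,1]$. For every $x\in\R^n$ there is $z\in\Z^n$ with $\|R(x-z)\|_\infty\le C\log(2m)$.
\end{lemma}

\begin{lemma}[Flatness theorem~\cite{KL}]\label{lem:KL}
A convex body in $\R^k$ without integer points has width at most $Ck^2$ with respect to some nonzero integer vector.
\end{lemma}

The reduction to low dimension below is the Fourier argument of Bogolyubov and Chang~\cite{Cha}.

\begin{lemma}\label{lem:flat}
There is $\omega=C\ell^2$ with the following property. Let $K=-K$ be a convex body containing $\omega\cB$, and suppose $(x_0+K)\cap\Z^n=\emptyset$ for some $x_0$. Then some nonzero $\theta\in\Z^n$ satisfies $\max_{x\in K}\theta^\top x\le\omega$.
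\end{lemma}

\begin{proof}
Choose $I$ with $|\det A_I|=\Delta$. All minors of $AA_I^{-1}$ lie in $[-1,1]$. By Lemma~\ref{lem:disc}, $\eta\cB+A_I^{-1}\Z^n=\R^n$ for $\eta=C\ell$. Let $S$ be the image of $\eta\cB$ in the torus $\R^n/\Z^n$. Since $\Delta$ translates of $S$ cover the torus, the uniform probability density $f$ on $S$ satisfies $f\le\Delta$. Its Fourier coefficients $\hat f(\theta)$, $\theta\in\Z^n$, are real, and $\sum_\theta\hat f(\theta)^2\le\Delta$.

Let $\Gamma:=\{\theta:|\hat f(\theta)|\ge1/2\}$ have rank $k$, and pick linearly independent $\theta_1,\dots,\theta_k\in\Gamma$. Set
\[
X(x):=\sum_{j=1}^k\operatorname{sign}\big(\hat f(\theta_j)\big)\cos(2\pi\theta_j^\top x).
\]
Under the uniform measure on the torus, the summands are independent, centered, and bounded by $1$. So $\int e^{X/2}\le e^{k/8}$. On the other hand, $\int fX\ge k/2$. Jensen's inequality gives $e^{k/4}\le\int fe^{X/2}\le\Delta e^{k/8}$, and thus $k\le8\ln\Delta$.

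Let the rows of $\Theta\in\Z^{k\times n}$ form a basis of the lattice generated by $\Gamma$. Let $q$ be the least integer with $4^{q-1}>\Delta$. If $\Theta x\in\Z^k$, then the $2q$-fold convolution of $f$ satisfies
\[
f^{*2q}(x)=\sum_\theta\hat f(\theta)^{2q}\cos(2\pi\theta^\top x)\ge1-4^{1-q}\Delta>0.
\]
Hence every such $x$ lies in $\Z^n+2q\eta\cB$.

Take $\omega\ge4q\eta$, so that $2q\eta\cB\subseteq\frac12K$. Then no point $x$ of $x_0+\frac12K$ has $\Theta x\in\Z^k$. In particular, $k\ge1$. Apply Lemma~\ref{lem:KL} to $\Theta(x_0+\frac12K)$. It yields a nonzero $\theta\in\Theta^\top\Z^k$ in whose direction $\frac12K$ has width at most $Ck^2$. This width equals $\max_{x\in K}\theta^\top x$.\qed
\end{proof}

If $U$ is a rational subspace with $\Delta(U)\le\Delta$, then Lemmas~\ref{lem:round} and~\ref{lem:flat} apply to the restriction of $A$ to $U$, with the same $\rho$ and $\omega$.

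\section{Bounding lattice-free spindles.}\label{sec:spindle}

\begin{theorem}\label{thm:spindle}
If $\cS(g)\cap\Z^n\subseteq\{0,g\}$, then $\|g\|\le C\ell^4(\gamma+H)$.
\end{theorem}

\begin{remark}\label{rem:upper}
This implies the upper bound in Theorem~\ref{thm:main}. Choose an optimal $z^*$ that minimizes $\|A(x^*-z^*)\|_1$. Suppose $w\in\cS(x^*-z^*)$ is integral and nonzero. Then $x^*-w$ and $z^*+w$ are feasible. The first gives $c^\top w\ge0$, so the second is optimal, contradicting the choice of $z^*$. Hence Theorem~\ref{thm:spindle} applies to $g=x^*-z^*$.
\end{remark}

\begin{proof}[of Theorem~\ref{thm:spindle}]
Changing the signs of rows preserves $\cS(g)$, $\gamma$, and $\Delta$, and at most doubles $H$. So assume $Ag\ge0$. Choose $\alpha$ with $\alpha^\top g=\|g\|$ and $\alpha^\top x\le\|x\|$ for all $x$. Set $\Lambda:=8\max\{\rho,\omega\}$. Lemma~\ref{lem:hoffman} gives $y^0$ with
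\[
0\le Ay^0\le\lfloor Ag\rfloor\qquad\text{and}\qquad\alpha^\top y^0\ge\|g\|-H.
\]
Let $U_0:=\R^n$. In step $k\ge1$ we set
\[
T_k:=\{i:\ a_i^\top y^{k-1}<\Lambda\},\qquad U_k':=U_{k-1}\cap\ker A_{T_k}.
\]
If $T_k=[m]$, we stop. Otherwise we construct a vector $\theta_k=A^\top u^k$, the subspace $U_k:=U_k'\cap\theta_k^\perp$, and a point $y^k\in U_k$ such that:
\begin{enumerate}
\item[(a)] $\theta_k$ is integer valued on $U_k'\cap\Z^n$, and $\sum_i|u_i^k|\,a_i^\top y^{k-1}\le4\omega$;
\item[(b)] $\Delta(U_k)\le\Delta(U_{k-1})/2$;
\item[(c)] $0\le Ay^k\le Ay^{k-1}$ and $\alpha^\top y^k\ge\alpha^\top y^{k-1}-\Lambda H-4k\omega\gamma$.
\end{enumerate}
By (a) each $U_k$ is rational, and by (c) we have $T_1\subseteq T_2\subseteq\cdots$. Write $y:=y^{k-1}$ and $T:=T_k$.

\emph{Construction of $\theta_k$.} If $\Delta(U_k')\le\Delta(U_{k-1})/2$, take $u^k=0$. Otherwise apply Lemma~\ref{lem:round} in $U_{k-1}$ to the point $y/2$. We obtain $x'\in\Z^n+U_k'$. Define
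\[
K:=\{v\in U_k':\ |a_i^\top v|\le a_i^\top y/4\ \text{ for all }i\notin T\},
\]
and let $p\in x'+K$. For $i\in T$ we have $0\le a_i^\top p\le\lceil a_i^\top y/2\rceil\le a_i^\top g$. For $i\notin T$ we have
\[
|a_i^\top p-a_i^\top y/2|\le\rho+a_i^\top y/4<a_i^\top y/2,
\]
so $0<a_i^\top p<a_i^\top g$. As $T\ne[m]$, it follows that $p\in\cS(g)\setminus\{0,g\}$. Therefore $x'+K$ contains no integer point. In particular, $U_k'\ne\{0\}$.

An integer translation moves $x'+K$ into $U_k'$, and $K\supseteq\omega\cB\cap U_k'$. Lemma~\ref{lem:flat}, applied in $U_k'$, gives a nonzero linear form on $U_k'$ that is integer valued on $U_k'\cap\Z^n$ and at most $\omega$ on $K$. By linear programming duality, it is the restriction of some $\theta_k=A^\top u^k$ with $u^k_T=0$ and $\sum_i|u_i^k|a_i^\top y/4\le\omega$. This is (a). It also gives $\|u^k\|_1\le4\omega/\Lambda\le1/2$, so (b) follows from Lemma~\ref{lem:slice}.

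\emph{Construction of $y^k$.} We work in $\R^n$, where $H$ and $\gamma$ are defined. Lemma~\ref{lem:hoffman} gives $x$ with
\[
0\le Ax\le Ay,\qquad A_Tx=0,\qquad\alpha^\top x\ge\alpha^\top y-\Lambda H.
\]
Write $x=\sum_s\mu_sr_s$ with $\mu_s\ge0$, where the $r_s$ are circuits spanning extreme rays of the cone $\{v:Av\ge0,\ A_Tv=0\}$.

Suppose $r_s\notin U_k$, and let $j\le k$ be least with $\theta_j^\top r_s\ne0$. Since $T_j\subseteq T$, we have $r_s\in U_j'$. Thus (a) gives $1\le|\theta_j^\top r_s|\le\sum_i|u_i^j|a_i^\top r_s$. Using $Ax\le Ay^{j-1}$ for all $j\le k$, we conclude that
\[
\sum_{s:\ r_s\notin U_k}\mu_s\le\sum_{j=1}^k\sum_i|u_i^j|\,a_i^\top x\le4k\omega.
\]
So $y^k:=\sum_{s:\,r_s\in U_k}\mu_sr_s$ satisfies (c).

\emph{Conclusion.} By (b), at most $\log\Delta$ steps are completed. The last point $y$ satisfies $0\le Ay\le\Lambda\one$, so $\|y\|\le\Lambda H$. Adding up the losses in (c),
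\[
\|g\|\le H+(1+\log\Delta)\Lambda H+4\omega\gamma\log^2\Delta\le C\ell^4(\gamma+H).\tag*{$\square$}
\]
\end{proof}

\section{Proximity in terms of the normalized volume.}\label{sec:vol}

In this section $X\subseteq\Z^d$ is a set of $m\ge d+2$ points that affinely generates $\Z^d$. We put $P:=\conv X$ and $n:=m-d-1$. For a $k$-dimensional polytope, $\Vol$ denotes $k!$ times its volume relative to the integer lattice of its affine hull. Let $V:=\Vol P$. A triangulation using all of $X$ has at least $m-d$ simplices, so $2\le n+1\le V$. Every lattice polytope in $P$ has normalized volume at most $V$, as one sees by forming pyramids over it.

Let $\sigma$ be a $d$-simplex with vertices in $X$, and let $\lambda=(\lambda_0,\dots,\lambda_d)$ be its barycentric coordinates. For $p\in X$, the vector $\Vol(\sigma)\lambda(p)$ is integral, and
\begin{equation}\label{eq:circuit}
\Vol\conv(\sigma\cup\{p\})=\Vol(\sigma)\Big(1+\sum_i\lambda_i(p)^-\Big)=\Vol(\sigma)\,\frac{1+\|\lambda(p)\|_1}{2}\le V.
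\end{equation}
Fix signs $f_i\in\{-1,1\}$ and let $f:=\sum_if_i\lambda_i$. The sum of $|f|$ over the points of $X$ that are not vertices of $\sigma$ will control $H$. We use three known facts.
\begin{enumerate}
\item[(F1)] Let $Q$ be a full-dimensional polytope and $L$ a coordinate subspace with $\dim(Q\cap L)=\dim L$. Then $\Vol Q\ge\Vol(Q\cap L)\cdot\Vol(Q|L^\perp)$, where $Q|L^\perp$ is the orthogonal projection (Rogers and Shephard~\cite{RS}).
\item[(F2)] A log-concave real random variable $\xi$ with standard deviation $\tau>0$ has density at most $1/\tau$, and $\Pr[|\xi-\mathbb E\xi|>u\tau]\le e^{1-u}$ for $u\ge0$~\cite[Section 5]{LV}.
\item[(F3)] An $r$-dimensional lattice polytope $Q$ satisfies $|jQ\cap\Z^d|\le\binom{j+r}{r}\Vol Q$ for integers $j\ge0$. This follows from the nonnegativity of its $h^*$-vector~\cite{Sta}.
\end{enumerate}

\begin{lemma}\label{lem:far}
Let $Y\subseteq X$ consist of $t\ge1$ affinely independent points on which $f\ge h\ge6$. Then $th\le CV\log^2V$.
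\end{lemma}

\begin{proof}
We first replace $f$ by a function of few coordinates. The greedy step resembles one used by Haase, Nill, and Payne~\cite{HNP}. Start with $G:=\emptyset$. While some $p\in Y$ has $\sum_{i\notin G}\lambda_i(p)^-\ge1$, add the support of $\lambda(p)$ to $G$.

Consider the convex hull in $\R^G$ of the origin, the unit vectors, and the vectors $\lambda(p)$ chosen so far. In each round, its projection to the new coordinates has normalized volume at least $2$, and its section by the old coordinates contains the previous polytope. By (F1) its normalized volume at least doubles. An iterated pyramid over it lies in $\conv(\{0\}\cup\lambda(P))\subseteq\R^{d+1}$, whose normalized volume is $V/\Vol\sigma$. So there are at most $\log V$ rounds.

Choose $p^0\in Y$ such that the support size $s$ of $\lambda(p^0)$ is largest. Then $|G|\le s\log V$. Define
\[
\varphi:=-\sum_{i\in G:\ f_i=-1}\lambda_i.
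\]
On $Y$ we have $f=1-2\sum_{i:f_i=-1}\lambda_i\le3+2\varphi$, so $\varphi\ge h/4$ there. On the vertices of $\sigma$, the function $\varphi$ takes the value $-1$ at most $|G|$ times and is otherwise $0$. Let $\xi$ be the value of $\varphi$ at a uniform random point of $P$. It is log-concave, with standard deviation $\tau>0$.

We bound $\tau$ from above. Let $Q:=\conv(\sigma\cup\{p^0\})$ and $v:=\Vol Q$. By~\eqref{eq:circuit} and the integrality of $\Vol(\sigma)\lambda(p^0)$, both $s$ and $|\varphi(p^0)|$ are at most $2v$. The mean of $|\varphi|$ on a simplex is at most its average over the vertices. Triangulating $Q$, we see that the mean of $|\varphi|$ on $Q$ is at most
\[
\frac{|G|+|\varphi(p^0)|}{d+1}\le w:=\frac{4v\log V}{d+1}.
\]
Hence $|\varphi|\le2w$ on at least half of $Q$. By (F2), $v/(2V)\le4w/\tau$, that is,
\[
\tau\le\frac{32V\log V}{d+1}.
\]

Every lattice $d$-simplex in $P$ has probability at least $1/V$. By (F2), the mean of $\varphi$ on it differs from $\mathbb E\xi$ by at most
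\[
\tau\int_0^\infty\min\{1,Ve^{1-u}\}\,du=(2+\ln V)\tau.
\]
The mean on $\sigma$ is at most $0$. Extend $Y$ by vertices of $\sigma$ to a $d$-simplex. The mean on this simplex is at least $(th/4-|G|)/(d+1)$. Therefore
\[
th/4\le|G|+2(2+\ln V)(d+1)\tau\le CV\log^2V.\tag*{$\square$}
\]
\end{proof}

Call a set of points \emph{dissociated} if it has no nonzero affine dependency with coefficients in $\{-1,0,1\}$.

\begin{lemma}\label{lem:sum}
If $X$ is a union of two dissociated sets, then the sum of $|f(p)|$ over the $n$ points $p\in X$ that are not vertices of $\sigma$ is at most $CV\log^3V$.
\end{lemma}

\begin{proof}
Let $h_1\ge\dots\ge h_n$ be these values. By~\eqref{eq:circuit}, $h_1\le2V$. Let $32\log V\le k\le n$. Among the first $k$ points, some $t\ge k/4$ form a dissociated set on which $f\ge h_k$ throughout or $-f\ge h_k$ throughout. Let $r$ be the affine dimension of this set. Its subsets of size $\lfloor t/2\rfloor$ have distinct sums, so (F3) gives
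\[
\frac{2^t}{t+1}\le V\,2^{t/2+r}.
\]
As $t+1\le V$, we get $r\ge t/2-2\log V\ge k/16$. Lemma~\ref{lem:far}, applied to $f$ or $-f$, shows that $h_k\le\max\{6,CV\log^2V/k\}$. Now sum over $k$, using $n\le V$.\qed
\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{thm:vol}]
We may assume the columns of $W$ are distinct and nonzero. Indeed, zero columns can be dropped, and among equal columns we keep one with the largest objective coefficient. If $x^*$ uses one of them, its optimality lets us keep that one.

Among the optimal solutions that minimize $\sum_{j:x^*_j=0}z_j$, let $z^*$ be lexicographically smallest. As in~\cite{ES}, the columns used by $z^*$ are dissociated. Otherwise $z^*+w$ and $z^*-w$ would both be feasible for some integral $w\ne0$, contrary to this choice.

Moreover, no nonzero integral $w\in\ker W$ lies coordinatewise between $0$ and $x^*-z^*$. For such a $w$, the point $z^*+w$ would be optimal, as in Remark~\ref{rem:upper}. The columns used by $x^*$ are independent, so $w$ would be nonzero and nonpositive on $\{j:x_j^*=0\}$. This again contradicts the choice of $z^*$.

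Suppose $x^*\ne z^*$. Give the origin the coefficient $-\one^\top(x^*-z^*)$. This extends $x^*-z^*$ to an affine dependency among the columns and the origin. Let $X$ be its support. The origin and the columns used by $x^*$ are affinely independent, so $X$ is a union of two dissociated sets. Pass to the affine lattice generated by $X$. This does not increase the normalized volume, so we may adopt the notation of this section.

Let the columns of $A\in\Z^{m\times n}$ be a basis of the integral affine dependencies of $X$, and use the norm $\|x\|:=\|Ax\|_1$. Our dependency equals $Ag$ for some $g$ with $\cS(g)\cap\Z^n=\{0\}$ and $\|x^*-z^*\|_1\le\|g\|$. We estimate the parameters in Theorem~\ref{thm:spindle}.

By Gale duality, $|\det A_I|$ is the normalized $d$-volume of the simplex $\sigma$ on the points outside $I$. So $\Delta\le V$. For invertible $A_I$, the columns of $AA_I^{-1}$ are the dependencies $e_p-\lambda(p)$ with $p\in I$. By~\eqref{eq:circuit}, $\Vol(\sigma)$ times such a vector is integral and has $\ell_1$-norm at most $2V$. Every circuit direction arises in this way, so $\gamma\le2V$. The $n$ supports cover $X$, so $m\le2nV$ and $\ell\le C\log V$.

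Finally, let $u\in[0,1]^I$, and let the $f_i$ be the signs of $-AA_I^{-1}u$ on the vertices of $\sigma$, chosen arbitrarily at zero entries. Then
\[
\|AA_I^{-1}u\|_1=\sum_{p\in I}u_p\big(1+f(p)\big).
\]
Lemma~\ref{lem:sum} gives $H\le CV\log^3V$, and Theorem~\ref{thm:spindle} completes the proof.\qed
\end{proof}

\section{Lower bound examples.}\label{sec:lower}

We first prove the lower bound in Theorem~\ref{thm:main}. Fix a rational $\varepsilon\in(0,1)$. In the next two examples, the unspecified entries of $b$ are large integers.

Let $r$ be a circuit with $A_Kr=0$, where $K$ indexes $n-1$ independent rows. After changing the sign of $r$ if necessary, some row has $\beta:=a_j^\top r>0$. Set
\[
b_K:=0,\qquad b_j:=(1-\varepsilon)\beta,\qquad c:=A_K^\top\one+a_j/\beta.
\]
The vertex $(1-\varepsilon)r$ is optimal for $\LP(A,b,c)$. A feasible integer point $z$ with $A_Kz\ne0$ has $c^\top z\le-\varepsilon$. All other feasible integer points are nonpositive multiples of $r$. So $0$ is the only integral optimum, and letting $\varepsilon\to0$ gives $\pi(A)\ge\gamma$.

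Next we run Lov\'asz's construction in an arbitrary basis. By convexity, $H=\|A_I^{-1}u\|$ for some $I$ and some $u\in\{0,1\}^n$. Set $b_I:=(1-\varepsilon)u$ and $c:=A_I^\top\one$. The vertex $(1-\varepsilon)A_I^{-1}u$ is optimal. Feasible integer points satisfy $A_Iz\le0$, so $0$ is again the only integral optimum. Hence $\pi(A)\ge H$. Taking $\varepsilon=1/2$ in both examples gives the statement about half-integral right hand sides.

To see that a logarithmic factor is needed, use the $\ell_\infty$-norm and let $A:=nD$, where $(Dx)_i=x_i-x_{i-1}$ for $i\in[n]$ and $x_0:=0$. Then $\gamma=H=1$. Since $b$ may be rescaled, $\pi(A)=\pi(D)\ge H(D)=n$. Here $\ell=\log(2n^{n+1})$, so $\pi(A)/\max\{\gamma,H\}=\Omega(\ell/\log\ell)$.

Finally, we prove the last claim of Theorem~\ref{thm:vol}. Let $d\ge3$ be odd. Let $W$ consist of the vertex-edge incidence matrix of a $d$-cycle and the column $e_1$, and take $b=\one$ and $c=0$. The feasible region is a segment. One vertex $x^*$ puts $1/2$ on every edge. The other is the only integer point; it uses $e_1$ and a perfect matching of the remaining path. Their $\ell_1$-distance is $(d+2)/2$. The origin and the edges span a simplex of normalized volume $2$. With respect to it, the negative barycentric coordinates of $e_1$ are $(d-1)/2$ entries equal to $-1/2$. By~\eqref{eq:circuit}, $V=(d+3)/2$, so the distance is $V-\frac12$.

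\begin{thebibliography}{99}
\bibitem{AAJO} I. Aliev, G. Averkov, W. Jones, T. Oertel. Optimal proximity bound and product function estimates in integer linear programming. arXiv:2606.13579, 2026.
\bibitem{CKPW1} M. Celaya, S. Kuhlmann, J. Paat, R. Weismantel. Improving the Cook et al.\ proximity bound given integral valued constraints. IPCO 2022. arXiv:2111.01782.
\bibitem{CKPW2} M. Celaya, S. Kuhlmann, J. Paat, R. Weismantel. Proximity and flatness bounds for linear integer optimization. \emph{Math. Oper. Res.}, 2024. arXiv:2211.14941.
\bibitem{Cha} M.-C. Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math. J.} 113, 2002.
\bibitem{CGST} W. Cook, A. Gerards, A. Schrijver, \'E. Tardos. Sensitivity theorems in integer linear programming. \emph{Math. Program.} 34, 1986.
\bibitem{ES} F. Eisenbrand, G. Shmonin. Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.} 34, 2006.
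\bibitem{EW} F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. SODA 2018.
\bibitem{HNP} C. Haase, B. Nill, S. Payne. Cayley decompositions of lattice polytopes and upper bounds for $h^*$-polynomials. \emph{J. Reine Angew. Math.} 637, 2009.
\bibitem{Hof} A. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{JR} H. Jiang, V. Reis. A tighter relation between hereditary discrepancy and determinant lower bound. SOSA 2022. arXiv:2108.07945.
\bibitem{KL} R. Kannan, L. Lov\'asz. Covering minima and lattice-point-free convex bodies. \emph{Ann. of Math.} 128, 1988.
\bibitem{KX} S. Kuhlmann, L. Xu. Sharp proximity bounds for integer programs with few rows. arXiv:2611.14052, 2026.
\bibitem{LPSX} J. Lee, J. Paat, I. Stallknecht, L. Xu. Improving proximity bounds using sparsity. ISCO 2020. arXiv:2001.04659.
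\bibitem{LSV} L. Lov\'asz, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7, 1986.
\bibitem{LV} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem{RS} C. Rogers, G. Shephard. Convex bodies associated with a given convex body. \emph{J. London Math. Soc.} 33, 1958.
\bibitem{Sch} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{Sta} R. Stanley. Decompositions of rational convex polytopes. \emph{Ann. Discrete Math.} 6, 1980.
\bibitem{Stu} B. Sturmfels. Equations defining toric varieties. In \emph{Algebraic Geometry, Santa Cruz 1995}. AMS, 1997. arXiv:alg-geom/9610018.
\end{thebibliography}
\end{document}
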